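# The Oracle Complexity of Convex Optimization with Quadratic Memory, without Brunn–Minkowski

Claude

*Autonomous unpublished manuscript*

**Abstract.** Woodworth and Srebro showed that $O(d\log(LB/\epsilon))$ first-order queries and $O(d^2\log^2(LB/\epsilon))$ bits of memory suffice to minimize a convex Lipschitz function. We give a short, self-contained proof of this tradeoff that needs neither Grünbaum's inequality nor the Brunn–Minkowski theory behind it. Taking the center of mass in the dual space reduces the geometry to the inequality $1+t\le e^t$.

## 1 Introduction

Let $F:\mathbb R^d\to\mathbb R$ be convex and $L$-Lipschitz. We wish to solve
$$\min_{\|x\|\le B}F(x)$$
to accuracy $\epsilon$ by querying values and subgradients. Woodworth and Srebro (2019) asked how the number of queries depends on the memory available between them. Their principal upper bound says that $O(d\log(LB/\epsilon))$ queries and $O(d^2\log^2(LB/\epsilon))$ bits are enough. Their algorithm cuts a convex body repeatedly through its center of mass and remembers a rounded copy of each cut.

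Counting the bits is easy. The difficulty is to show that each cut makes progress by a factor independent of $d$. For this they quote the inequality of Grünbaum (1960), which rests on the Brunn–Minkowski inequality. **Can the tradeoff be proved by elementary calculus alone?**

It can, if we change the center. We query the point at which a certain measure on the *dual* space has its center of mass at the origin. A cut makes the density of this measure monotone along a family of parallel lines, and progress can then be checked on each line separately. Section 4 contains the proof.

The appendices complete the coverage of Woodworth and Srebro's results. Appendix A proves their statement for the ordinary center of mass, including the geometric lemma it needs. Appendices B and C prove their other two theorems. The appendices use classical arguments, for which we claim no novelty, and Section 4 does not depend on them.

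## 2 Problem Formulation

We use the model of Woodworth and Srebro. An algorithm has a state $\mu_t\in\{0,1\}^M$, starting from $\mu_1=0$. For $t=1,\dots,T$ it sets
$$x_t=\phi_t(\mu_t),\qquad \mu_{t+1}=\psi_t\big(\mu_t,F(x_t),\nabla F(x_t)\big),$$
where $\nabla F(x_t)$ is an arbitrary subgradient. Its output is a function of the final state. No restriction is placed on the cost of computing these maps. The output must have value at most $F^*+\epsilon$ whenever $F$ is convex and $L$-Lipschitz and attains its minimum $F^*$ at some $x^*$ with $\|x^*\|\le B$.

Throughout, $\epsilon\le LB/2$. In algorithms and proofs we replace $F(x)$ by $F(Bx)/(LB)$, so that $L=B=1$. Then $x^*$ and all subgradients lie in the closed unit ball $\mathbb B$. We round vectors and values as follows.

**Vectors.** For $0<\delta\le1$, fix a maximal $\delta$-separated set $N_\delta\subseteq\mathbb B$ containing $0$. Every point of $\mathbb B$ is within $\delta$ of $N_\delta$. The open balls of radius $\delta/2$ around its points are disjoint and lie in $\frac32\mathbb B$, so $|N_\delta|\le(3/\delta)^d$.

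**Values.** Since $F$ may include an arbitrary additive constant, we store $n(x)=\lfloor F(x)/\delta\rfloor$ modulo $Q=\lceil6/\delta\rceil$. Two values of $n$ on $\mathbb B$ differ by less than $2/\delta+1\le Q/2$, so the residues determine their difference. We can therefore select a query with the smallest $n$. Its value is within $\delta$ of the best value queried.

## 3 Current Knowledge

Marsden et al. (2022) proved that optimal query complexity requires superlinear memory. Blanchard et al. (2023a) and Chen and Peng (2023) strengthened this to nearly quadratic memory, and Menart et al. (2026) sharpened the tradeoffs. In the other direction, Blanchard et al. (2023b) used Vaidya's method to save one logarithmic factor in memory when $\epsilon/(LB)\le1/\sqrt d$.

We know of three established ways to obtain constant progress per cut.

- **Center of mass** (Levin, 1965; Newman, 1965). One first shows that marginals of a convex body are log-concave, by Brunn–Minkowski or Prékopa's theorem. A one-dimensional inequality then finishes the proof. Appendix A gives the shortest version we know.
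- **Inscribed ellipsoids** (Tarasov et al., 1988; Khachiyan, 1990). One compares the largest ellipsoids before and after the cut, by constructing a third ellipsoid and estimating determinants.
- **Volumetric barriers** (Vaidya, 1996; recently Obozov and Gasnikov, 2026). These give efficient algorithms, but require control of leverage scores and of the motion of the center.

Our proof needs only a one-dimensional inequality. The function to which we apply it is a restriction to a line, rather than a marginal, and the property we need is immediate from its definition. There is no symmetrization, induction on the dimension, or matrix analysis.

The objects involved are classical. Our center is the point introduced by Santaló (1949). The function $Z_K(x)$ below equals $d!$ times the volume of the polar of $K-x$. Up to normalization, its logarithm is the universal barrier of Nesterov and Nemirovskii (1994); see Güler (1996) for its expression as an exponential integral. We use no theorem about these objects. Measuring progress by the minimum of a barrier follows Vaidya. The final comparison with a small ball is standard (Bubeck, 2015), and replaying rounded cuts follows Woodworth and Srebro. Our contribution is Lemma 1 and its use in place of Grünbaum's inequality. We know of no earlier statement of this lemma.

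## 4 Analysis of the Dual Center of Mass Algorithm

For a convex body $K$, meaning a compact convex set with nonempty interior, define
$$w_K(u)=\min_{z\in K}e^{-\langle u,z\rangle},\qquad Z_K(x)=\int_{\mathbb R^d}w_K(u)\,e^{\langle u,x\rangle}\,du,\qquad \Phi(K)=\min_{x\in K}Z_K(x).$$
The last minimum is attained because $Z_K$ is lower semicontinuous, by Fatou's lemma.

The integrand equals $\min_{z\in K}e^{\langle u,x-z\rangle}>0$. If $x$ is on the boundary of $K$, this is nondecreasing as $u$ moves along an outer normal at $x$, so $Z_K(x)=\infty$. If $x+r\mathbb B\subseteq K$, it is at most $e^{-r\|u\|}$. Hence in the interior of $K$, the function $Z_K$ is finite and can be differentiated under the integral.

It follows that $0<\Phi(K)<\infty$ and that every minimizer is interior. Fix a minimizer $s(K)$. The gradient vanishes there, which is the center of mass condition
$$\int u\,w_K(u)\,e^{\langle u,s(K)\rangle}\,du=0.\tag{1}$$
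Shrinking $K$ increases $w_K$ and restricts the range of $x$. This observation and a change of variables give
$$S\subseteq K\ \Longrightarrow\ \Phi(S)\ge\Phi(K),\qquad\quad \Phi(p+\alpha K)=\alpha^{-d}\,\Phi(K)\quad(\alpha>0).\tag{2}$$

**Lemma 1.** *Let $K$ be a convex body, $g\ne0$, and $K'=\{z\in K:\langle g,z-s(K)\rangle\le0\}$. Then*
$$\Phi(K')\ge\frac e2\,\Phi(K).$$

**Proof.** Translate so that $s(K)=0$, and let $y=s(K')$. Write $t_+=\max(t,0)$. By (1) and $w_K\le w_{K'}$,
$$\Phi(K)=\int w_K(u)\,(1+\langle u,y\rangle)\,du\ \le\ \int w_{K'}(u)\,(1+\langle u,y\rangle)_+\,du,$$
whereas
$$\Phi(K')=\int w_{K'}(u)\,e^{\langle u,y\rangle}\,du.$$

We compare these two integrals line by line. Since $y$ is interior to $K'$, we have $\langle g,y\rangle<0$. Put $a=g/\langle g,y\rangle$ and write $u=v+ta$, where $t=\langle u,y\rangle$ and $v\perp y$. Every $z\in K'$ satisfies $\langle a,z\rangle\ge0$, so $w_{K'}(v+ta)$ is nonincreasing in $t$. By Fubini's theorem, it suffices to prove
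$$\int_{\mathbb R}w(t)\,(1+t)_+\,dt\ \le\ \frac2e\int_{\mathbb R}w(t)\,e^t\,dt\qquad\text{for every nonincreasing }w\ge0.$$

Writing $w=\int_0^\infty\mathbf 1_{\{w>r\}}\,dr$ reduces this to the indicator of an interval $(-\infty,b)$. The cases $b=\pm\infty$ are trivial. For finite $b$ the claim reads $\frac12(1+b)_+^2\le2e^{b-1}$. This follows by squaring
$$\Big(1+\frac{b-1}2\Big)_+\le e^{(b-1)/2}.\qquad\blacksquare$$

> **Algorithm 1: Memory-Bounded Dual Center of Mass**
>
> Set $\delta=\epsilon/5$, $\ T=\lceil4d\ln(1/\delta)\rceil$ and $K_1=\mathbb B$. For $t=1,\dots,T$:
>
> 1. Query $x_t=s(K_t)$.
> 2. Let $g_t$ be a point of $N_\delta$ nearest to $\nabla F(x_t)$.
> 3. Append $\big(g_t,\ n(x_t)\bmod Q\big)$ to the memory.
> 4. Define $K_{t+1}=\{z\in K_t:\langle g_t,z-x_t\rangle\le0\}$.
>
> Return an $x_t$ with the smallest $n(x_t)$.

Every cut passes through an interior point, so each $K_t$ is a convex body. Neither $K_t$ nor $x_t$ is stored, since both can be recomputed exactly from $g_1,\dots,g_{t-1}$.

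**Theorem 2.** *Let $F$ be convex and $L$-Lipschitz, with a minimizer of norm at most $B$. Algorithm 1 returns $\hat x$ with $F(\hat x)\le F^*+\epsilon$. It makes $\lceil4d\ln(5LB/\epsilon)\rceil$ queries and uses $O(d^2\log^2(LB/\epsilon))$ bits of memory.*

**Proof.** The memory consists of $T$ records of at most $\lceil d\log_2(3/\delta)+\log_2Q\rceil$ bits each, which gives the memory bound. For accuracy, it suffices to show that some query has value at most $F^*+4\delta$, because the final selection loses at most $\delta$.

Suppose that no query does. The ball $S=(1-\delta)x^*+\delta\mathbb B$ lies in $\mathbb B$, and $F\le F^*+2\delta$ on it. For every $z\in S$ and $t\le T$,
$$\langle g_t,z-x_t\rangle\le\langle\nabla F(x_t),z-x_t\rangle+2\delta\le F(z)-F(x_t)+2\delta<0.$$
Thus every $g_t$ is nonzero and $S\subseteq K_{T+1}$. Lemma 1 and (2) give
$$(e/2)^T\,\Phi(\mathbb B)\le\Phi(K_{T+1})\le\Phi(S)=\delta^{-d}\,\Phi(\mathbb B).$$
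Since $\ln(e/2)>1/4$, this contradicts the choice of $T$. $\blacksquare$

## 5 Challenges

Algorithm 1 keeps every cut, and so does not reach the sharper memory bound of Blanchard et al. (2023b). Their method keeps only $O(d)$ cuts.

**Question.** Is there an equally short argument, based on $\Phi$, that permits discarding all but $O(d)$ cuts?

## Appendix A. Analysis of the Ordinary Center of Mass Algorithm

The proof of Theorem 2 also applies to the ordinary center of mass $c(K)$, once Lemma 1 is replaced by Grünbaum's inequality. We prove that inequality by combining the standard level-set proof of Prékopa's theorem (Prékopa, 1973; see Gardner, 2002) with a use of Jensen's inequality from reliability theory (Barlow and Proschan, 1965).

**Lemma 3 (Grünbaum).** *If $X$ is uniform on a convex body $K$ and $g\neq0$, then $\Pr[\langle g,X-c(K)\rangle\ge0]\ge1/e$.*

**Proof.** We first show that integrating out one real variable preserves log-concavity of a bounded function $f\ge0$ with bounded support. Fix $\lambda\in(0,1)$. Let $f_0,f_1,f_\lambda$ be the functions of that variable obtained by setting the other variables to $p_0$, $p_1$ and $(1-\lambda)p_0+\lambda p_1$. We may assume $m_i=\sup f_i>0$ for $i=0,1$. Put $m=m_0^{1-\lambda}m_1^\lambda$. For $0<r<1$,
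$$\{f_\lambda>rm\}\supseteq(1-\lambda)\{f_0>rm_0\}+\lambda\{f_1>rm_1\}.$$
The two summands are nonempty intervals, so their lengths add. Integrating over $r$ and applying the AM–GM inequality gives
$$\frac{\int f_\lambda}{m}\ge(1-\lambda)\frac{\int f_0}{m_0}+\lambda\frac{\int f_1}{m_1}\ge\frac{(\int f_0)^{1-\lambda}(\int f_1)^\lambda}{m},$$
as required.

Now let $\ell(z)=\langle g,z-c(K)\rangle$ and $R>\max_K|\ell|$. Apply this fact $d$ times to the indicator of the convex set $\{(t,z):z\in K,\ -R\le t\le\ell(z)\}$. It shows that $G(t)=\Pr[\ell(X)\ge t]$ is log-concave for $t\ge-R$. The variable $\ell(X)$ has mean zero and no atoms, and in particular $G(\ell(X))$ is uniform on $(0,1)$. By Jensen's inequality,
$$\ln G(0)\ge\mathbb E\ln G(\ell(X))=\int_0^1\ln r\,dr=-1.\qquad\blacksquare$$

**Theorem 4.** *Theorem 2 remains true when Algorithm 1 queries $c(K_t)$ in place of $s(K_t)$.*

**Proof.** The potential $1/\mathrm{Vol}(K)$ satisfies (2). By Lemma 3, a cut through the interior point $c(K)$ multiplies it by at least $e/(e-1)>e/2$. The proof of Theorem 2 uses no other property of $\Phi$. $\blacksquare$

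## Appendix B. Analysis of Gradient Descent

> **Algorithm 2: Rounded Projected Gradient Descent**
>
> Set $\delta=\epsilon/2$, $\ \rho=\delta^2/8$, $\ T=\lceil2/\delta^2\rceil$ and $x_1=0$. For $t=1,\dots,T$, query $x_t$, project $x_t-\delta\nabla F(x_t)$ onto $\mathbb B$, and round to a nearest point $x_{t+1}\in N_\rho$.
>
> Store the current point, a query $\hat x$ with the smallest $n$ so far, and $n(\hat x)\bmod Q$. Return $\hat x$.

**Theorem 5.** *Under the hypotheses of Theorem 2, Algorithm 2 returns an $\epsilon$-suboptimal point using $O(L^2B^2/\epsilon^2)$ queries and $O(d\log(LB/\epsilon))$ bits.*

**Proof.** Two points of $N_\rho$ and one residue take $O(d\log(1/\epsilon))$ bits. Suppose $F(x_t)>F^*+\delta$ for all $t\le T$. Then $\langle\nabla F(x_t),x_t-x^*\rangle>\delta$, so
$$\|x_t-\delta\nabla F(x_t)-x^*\|^2<\|x_t-x^*\|^2-\delta^2.$$
Projection does not increase the distance to $x^*$. Rounding within $\mathbb B$ increases its square by at most $4\rho=\delta^2/2$. Hence $\|x_{T+1}-x^*\|^2<1-T\delta^2/2\le0$, a contradiction. Some query therefore has value at most $F^*+\delta$, and $F(\hat x)\le F^*+2\delta$. $\blacksquare$

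## Appendix C. Memory Lower Bound

This is the volume argument of Woodworth and Srebro, with a covering in place of their packing. The change removes a factor of two inside the logarithm.

**Theorem 6.** *Every algorithm meeting the guarantee of Section 2 has $M\ge d\log_2(LB/\epsilon)$.*

**Proof.** The algorithm has at most $2^M$ possible outputs. For each $z\in\mathbb B$, success on $F(x)=\|x-z\|$ requires an output within $\epsilon$ of $z$. Thus $2^M$ balls of radius $\epsilon$ cover $\mathbb B$, and comparing volumes gives $2^M\epsilon^d\ge1$. $\blacksquare$
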